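# Note—Solving the Generalized Market Area Problem without a Condition Number

Claude

*Autonomous unpublished manuscript*

Todd showed that the generalized market area problem with $n$ plants and a convex production cost is solved by a vector of plant prices. We make this theorem effective for every demand distribution, all integrable transportation costs and every proper closed convex production cost. We find prices, and a policy serving each customer from a cheapest plant, for which supply and demand differ by at most $\epsilon$. The method uses $O(n^2\log^3(n/\epsilon))$ evaluations of the market shares and $O(n^3\log^2(n/\epsilon))$ quantiles of two-plant cost differences, with absolute constants. The production cost is assumed known, arithmetic is exact, and only these queries are counted. With market shares alone, no bound independent of the data is possible. (CONVEX PROGRAMMING; SEMI-DISCRETE TRANSPORT; QUERY COMPLEXITY)

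## 1. Introduction

Todd [18] treated the market area problem of Lowe and Hurter [11] by duality. His Theorem 3 states that, if production cost is convex and ties between plants have measure zero, some price vector generates optimal market areas. It does not say how hard these prices are to find. This note shows that they can be found, up to an imbalance $\epsilon$ between supply and demand, with a number of queries polynomial in $n$ and $\log(1/\epsilon)$ and independent of all other data.

Demand is a probability measure $\mu$ on a measurable space $S$ of customers. There are $n\ge2$ plants with integrable unit transportation costs $f_1,\dots,f_n:S\to R$. Let $Z=\{z\in R^n_+\mid\sum_i z_i=1\}$. The production cost $c$ is a proper closed convex function, equal to $+\infty$ outside $Z$. It need not be separable. A policy is a measurable map $\sigma:S\to Z$, with production vector $y(\sigma)=\int\sigma\,d\mu$ and transportation cost $T(\sigma)=\int\sum_i\sigma_if_i\,d\mu$. The problem and its dual are

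$$\min_\sigma\ \{T(\sigma)+c(y(\sigma))\},\tag{P}$$

$$\max_{u\in R^n}\ \{\theta(u)-c^*(u)\},\tag{D}$$

where

$$\theta(u)=\int\min_i\{f_i+u_i\}\,d\mu,\qquad c^*(u)=\max_{z\in Z}\{u\cdot z-c(z)\}.$$

Let $\sigma(u)$ send each customer to a plant minimizing $f_i+u_i$, with ties broken by least index. Put $g(u)=y(\sigma(u))$. Then $g(u)$ is the demand at prices $u$, and $\partial c^*(u)$ is the set of most profitable supplies. Todd's theorem provides $u$ with $g(u)\in\partial c^*(u)$.

Our algorithm knows $c$. It learns about $\mu$ and the $f_i$ through two kinds of query.

* A *demand query* returns $g(u)$ for a given $u$.
* A *quantile query* returns, for given $i<j$ and $0<\alpha<1$, the least $t$ with $\mu\{f_j-f_i\le t\}\ge\alpha$. This amounts to solving a problem with two plants and fixed production.

Computations involving only $c$ and previous answers are taken to be exact and are not counted. They include centroids and finite-dimensional convex programs. We claim no bound on their running time.

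Problem (P) has reappeared as semi-discrete optimal transport with storage fees. Crippa, Jimenez and Pratelli [7] studied separable fees, and Bansil and Kitagawa [3] proved strong duality for general convex fees. We make no new claim about the existence of optimal prices. The closest algorithmic results are the following.

* Damped Newton methods converge linearly for fixed production [10], for capacity constraints [4], and for regular separable fees [2]. They assume smooth costs satisfying a twist condition and Loeper's condition, and a Hölder density. Their rates depend on these data.
* For fixed production and geometric costs in $R^k$, Agarwal et al. [1] attain cost error $\epsilon$ in time $n^{O(k)}\log(D/\epsilon)$. Here $D$ is the diameter, and an oracle gives the masses of simple regions.
* Cutting planes, applied to aggregate demand by Paes Leme and Wong [15], solve (D) to within $\epsilon$ times the range of the costs with $O(n\log(n/\epsilon))$ demand queries. However, nearly optimal prices can give very wrong market shares. Controlling the shares brings in a modulus of continuity of $g$. When that modulus is moderate, these methods use fewer queries than ours.
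* Ascending-price methods [5] rely on gross substitutability, which a nonseparable $c$ can destroy. Strongly polynomial methods [17], [19] treat finitely many explicitly listed customers and linear costs. Sampling customers gives bounds independent of the data, but polynomial in $1/\epsilon$.

We know of no earlier bound for general convex $c$ that is both independent of the data and polynomial in $n$ and $\log(1/\epsilon)$. Theorem 1 gives one, without any assumption on ties.

The proof locates the prices in an arrangement of hyperplanes defined by quantiles. Several ideas are borrowed:

* deciding a constraint from an approximate solution, from Tardos [17];
* discarding hyperplanes by medians and weighted medians, from Megiddo [13] and Cole [6];
* perturbing by a small multiple of a norm, from Ekeland [8];
* measuring progress by a determinant, as in Vaidya [20].

The difficulty here is that neither $\theta$ nor $c^*$ is piecewise linear, and either may vary on arbitrarily many unrelated scales.

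## 2. Preliminary Lemmas and a Search over Scales

Norms are Euclidean unless marked, and $B(u,r)$ is a closed ball. Write $\phi=c^*-\theta$. The vector $g(u)$ is a supergradient of the concave function $\theta$, and $\partial c^*(u)\subseteq Z$. Both $\theta$ and $c^*$ are 1-Lipschitz and nondecreasing. Adding a constant to all prices leaves $\phi$ unchanged. For the convex analysis used below, see [16].

Fix $0<\epsilon<1$ and put $L=\log(n/\epsilon)$. Set

$$N=\lceil Kn^5/\epsilon^2\rceil,\qquad \beta=\frac{2n^3}{N},\qquad \kappa=\frac1{6n^2},\qquad J=n+4n\ln(n^2N).$$

For a sufficiently large absolute constant $K$,

$$(\sqrt n+2)(15J+4)\beta\le\epsilon.\tag{1}$$

Moreover $\log N$ and $\log(1/\beta)$ are $O(L)$, and $J=O(nL)$.

**Definitions.** A *threshold* is a triple $e=(i,j,k)$ with $i<j$ and $1\le k<N$. Its value $t_e$ is the $k/N$ quantile of $f_j-f_i$, and we put

$$\ell_e(u)=u_i-u_j-t_e.$$

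Threshold values are queried only when needed. For each pair they are sorted by $k$, so they can be searched by bisection.

If an interval contains no threshold value of the pair $(i,j)$, then $f_j-f_i$ lies in it with probability at most $1/N$. Suppose at most two such intervals are chosen for each pair. Call a customer *exceptional* if one of its differences lies in a chosen interval for that pair. Then

$$\mu(\text{exceptional customers})\le n^2/N=\beta/(2n).\tag{2}$$

For a finite convex function $h$ and $r>0$, the *slope at scale* $r$ is

$$s_h(u,r)=\max_{\|w\|\le1}\frac{h(u)-h(u+rw)}{r}.$$

It is nonincreasing in $r$. Let $s_h(u,0)$ be its limit as $r\downarrow0$. For $r\ge0$ and all $v$,

$$h(v)\ge h(u)-s_h(u,r)\max\{r,\|v-u\|\}.\tag{3}$$

If the difference of two convex functions is $a$-Lipschitz on a neighborhood of $B(u,r)$, their slopes at $(u,r)$ differ by at most $a$.

The first lemma is the classical center of gravity method, with an accuracy certificate in the sense of [14].

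**LEMMA 1.** *Let $B$ be the unit ball of a nonzero subspace of $R^n$, and let $0<\delta\le1$. Suppose a procedure returns, for each $w\in B$, a vector $q(w)$ in that subspace with norm at most 5. With $O(n\log(2/\delta))$ calls we can find points $w^m\in B$, their answers $q^m$, and convex weights $\alpha_m$ such that*

$$\sum_m\alpha_m\,q^m\cdot(v-w^m)\ge-\delta\qquad\text{for all }v\in B.\tag{4}$$

*In particular, this many subgradients suffice to minimize a 5-Lipschitz convex function over a ball of radius $R$ to within $\delta R$.*

PROOF. Starting from $B$, let $w^m$ be the centroid of the current body, and keep the part where $q^m\cdot(v-w^m)\le0$. If $q^m=0$, give it weight one and stop. Otherwise, by Grünbaum's theorem [9], at most a fraction $1-1/e$ of the volume is kept.

After $O(n\log(2/\delta))$ steps the volume is less than that of $(\delta/10)B$. If some $v\in B$ had $q^m\cdot(v-w^m)<-\delta$ for every $m$, then all of $v+(\delta/10)(B-v)$ would have been kept, a contradiction. The minimax theorem now gives (4).

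If $q^m\in\partial h(w^m)$, then (4) gives $h(\sum_m\alpha_mw^m)\le h(v)+\delta$ for all $v\in B$. Scaling proves the last assertion. ∎

Let $\sigma(p;w)$ be the *priority rule* that sends each customer to a cheapest plant at prices $p$, with ties broken by least $w_i$ and then by least index. The next lemma shows that one demand query gives information on a whole range of scales.

**LEMMA 2.** *Let $0\le a<b<\infty$, and suppose that no threshold has $a<|\ell_e(p)|<b$. Let $\|w\|\le1$ and $y=g(p+bw/2)$. Then*

$$\theta(p+v)\le\theta(p)+y\cdot v+a+\beta\|v\|\qquad\text{for all }v.\tag{5}$$

*If $a=0$, then also $\|y(\sigma(p;w))-y\|\le\beta$.*

PROOF. Call a customer exceptional if $a<|f_j-f_i-(p_i-p_j)|<b$ for some pair. Then (2) applies.

Take any other customer. Let $i$ be its plant under $\sigma(p+bw/2)$, and let $j$ be a cheapest plant at $p$. Then

$$0\le(f_i+p_i)-(f_j+p_j)\le b(w_j-w_i)/2<b,$$

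so this difference is at most $a$.

Let $\sigma'$ equal $\sigma(p)$ on the exceptional customers and $\sigma(p+bw/2)$ elsewhere. Then $\|y(\sigma')-y\|\le\beta$ and

$$\theta(p+v)\le T(\sigma')+(p+v)\cdot y(\sigma')\le\theta(p)+a+v\cdot y(\sigma').$$

This proves (5). If $a=0$, the plant $i$ above is cheapest at $p$, so it is the plant chosen by $\sigma(p;w)$. The last assertion follows from (2). ∎

We next find a point of small slope at a scale that is small *relative to its distance from a given point* $p$. No lower bound on that distance is needed.

**LEMMA 3.** *Let $X$ be a subspace of $R^n$, let $C:X\to R$ be a known 2-Lipschitz convex function, and put $h(w)=C(w)-\theta(p+w)$. Suppose we know $b_0>0$ such that $h$ has a minimizer of norm at most $b_0$. With $O(nL^2)$ demand queries and $O(n^2L)$ quantile queries we can find $w\in X$ such that*

$$s_h(w,\kappa\|w\|)\le6\beta.$$

PROOF. If $X=\{0\}$, take $w=0$. Otherwise let $P$ be the orthogonal projection onto $X$, and $B$ the unit ball of $X$. The function $h$ is convex and 3-Lipschitz, and one demand query gives a subgradient.

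Call $\tau\ge0$ *short* if $\tau=0$ or $s_h(0,\tau)\ge\beta$. Call it *long* if

$$s_h(0,R)\le3\beta+6\tau/R\qquad\text{for all }R>0.$$

Since $h\ge h(0)-3b_0$, the number $b_0/2$ is long. We first find a number that is both short and long.

*Step 1: testing a given $\tau>0$.* Apply Lemma 1 with $\delta=\beta$ and $q(w)\in\partial h(\tau w)$. If some $q^m\cdot w^m\le-\beta$, then $h(\tau w^m)\le h(0)-\beta\tau$, so $\tau$ is short.

Otherwise (4) gives $\sum_m\alpha_mq^m\cdot v\ge-2\beta$ on $B$. For $v\in B$,

$$h(Rv)\ge h(\tau w^m)+q^m\cdot(Rv-\tau w^m)\ge h(0)-6\tau+R\,q^m\cdot v.$$

Averaging over $m$ shows that $\tau$ is long. Thus $O(nL)$ demand queries certify one of the two properties.

*Step 2: finding a gap.* We maintain $a<b$ with $a/2$ short and $b/2$ long, starting from $a=0$ and $b=b_0$. By bisection, split each pair's thresholds according to the sign of $\ell_e(p)$. The numbers $|\ell_e(p)|$ then form at most $n^2$ sorted lists.

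In each round, query the median of the remaining part of every list. Let $\rho$ be the weighted median of these medians, with the remaining lengths as weights. If $a<\rho<b$, test $\rho/2$ and replace $a$ or $b$ by $\rho$ accordingly. Now either $\rho\le a$ or $\rho\ge b$.

* If $\rho\le a$, discard the lower half, including the median, of every list whose median is at most $\rho$.
* If $\rho\ge b$, discard the upper half, including the median, of every list whose median is at least $\rho$.

Each round discards at least a quarter of the remaining entries, and no discarded entry lies in $(a,b)$. After $O(L)$ rounds, no threshold has $a<|\ell_e(p)|<b$. This step uses $O(nL^2)$ demand queries and $O(n^2L)$ quantile queries.

*Step 3: searching the gap.* Apply Lemma 1 with $\delta=\beta$ to the following procedure. Given $w\in B$, obtain $y=Pg(p+bw/2)$. Let $\tau(w)$ minimize the known convex function

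$$\chi(\tau)=C(\tau w)-\tau\,y\cdot w+\beta\tau$$

over $[0,b/2]$. By concavity, $\theta(p+\tau w)\ge\theta(p)+\tau\,y\cdot w$ on this interval. Hence, at $\tau=\tau(w)$,

$$h(\tau w)-h(0)\le\chi(\tau)-\chi(0)-\beta\tau\le-\beta\tau,$$

so $\tau(w)$ is short. If $\tau(w)=b/2$, stop with $\lambda=b/2$, which is both short and long.

Otherwise the right derivative of $\chi$ at $\tau(w)$ is nonnegative. So some $\zeta\in\partial C(\tau(w)w)$ satisfies $(\zeta-y)\cdot w\ge-\beta$. Return $q(w)=\zeta-y$.

If the run is not stopped, let $\lambda$ be the largest of $a/2$ and the numbers $\tau(w^m)$. It is short. For each call and each $v\in B$, the subgradient inequality gives

$$C(Rv)\ge C(0)-4\lambda+R\,\zeta\cdot v.$$

Combining this with (5) and $a\le2\lambda$ gives

$$h(Rv)\ge h(0)+R\,q^m\cdot v-\beta R-6\lambda.$$

Again $\sum_m\alpha_mq^m\cdot v\ge-2\beta$ by (4). Hence $\lambda$ is also long.

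*Step 4: solving at scale $\lambda$.* If $\lambda=0$, then $s_h(0,0)\le3\beta$ and we return $w=0$. Otherwise put $R=6\lambda/\beta$, so that $s_h(0,R)\le4\beta$. Define

$$H(w)=h(w)+5\beta\max\{0,\|w\|-R\}.$$

By (3), $H(w)\ge H(0)$ when $\|w\|\ge5R$. So $H$ attains its minimum over $X$ in $5RB$. Since $\lambda$ is short and $\lambda\le R$, this minimum is at most $h(0)-\beta\lambda$.

Lemma 1, with $\delta=\kappa\beta^3/180$, finds $w$ with

$$H(w)\le\min H+\kappa\beta^2\lambda/6$$

in $O(nL)$ demand queries. Then $h(w)\le h(0)-\beta\lambda/2$, so $\|w\|\ge\beta\lambda/6$. It follows that $s_H(w,\kappa\|w\|)\le\beta$. Since $H-h$ is $5\beta$-Lipschitz, $s_h(w,\kappa\|w\|)\le6\beta$. ∎

The last lemma of this section supplies a starting point.

**LEMMA 4.** *Let $r_0=\max_e|t_e|$. With $O(nL)$ demand queries and $O(n^2)$ quantile queries we can find $r_0$ and a point $u^0$ with $\|u^0\|\le\sqrt n\,r_0$ and $s_\phi(u^0,r_0)\le2\beta$.*

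PROOF. The first and last thresholds of the pairs determine $r_0$. For $v\in R^n$ put

$$v_i^\circ=v_i-\min_jv_j,\qquad v_i'=\min\{v_i^\circ,r_0\}.$$

Then $\|v'\|\le\sqrt n\,r_0$ and $c^*(v')\le c^*(v^\circ)$.

A customer with all $|f_i-f_j|\le r_0$ has the same least delivered price at $v'$ as at $v^\circ$, because a plant priced at $r_0$ cannot undercut one priced at 0. The remaining customers satisfy (2). For them the least delivered price falls by at most $\max_iv_i^\circ\le\sqrt2\|v\|$. Hence

$$\phi(v')\le\phi(v)+\frac{\beta\|v\|}{\sqrt2\,n}.\tag{6}$$

If $r_0=0$, then (6) shows that $u^0=0$ will do. Otherwise use Lemma 1 to find $u^0$ minimizing $\phi$ over $B(0,\sqrt n\,r_0)$ to within $\beta r_0$. Every $v\in B(u^0,r_0)$ has $\|v\|\le(\sqrt n+1)r_0\le\sqrt2\,nr_0$. So (6) gives $\phi(v)\ge\phi(u^0)-2\beta r_0$. ∎

## 3. Effective Strong Duality and the Algorithm

The algorithm maintains prices $u$ and a scale $r$ at which $\phi$ has small slope. It stops when $r=0$.

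For $r>0$, call a threshold *active* if $|\ell_e(u)|\le3r$, and let $E(u,r)$ be the set of active thresholds. Regard $(i,j,k)$ as an edge joining plants $i$ and $j$, so that $E(u,r)$ is a multigraph on the plants. Let $F(E)\ge1$ be the number of maximal spanning forests of a multigraph $E$. The next lemma describes one phase.

**LEMMA 5.** *Let $r>0$ and $s_\phi(u,r)\le\gamma$, where $\gamma+8\beta\le1$. With $O(nL^2)$ demand queries and $O(n^2L)$ quantile queries we can find $u'$ and $r'\ge0$ such that*

$$\|u'-u\|<r,\qquad r'\le r/2,\qquad s_\phi(u',r')\le\gamma+15\beta.$$

*If $r'>0$, then $E'=E(u',r')$ is contained in $E=E(u,r)$, and either $E'$ has more components than $E$ or $F(E')\le e^{-1/4}F(E)$.*

PROOF. The active thresholds of each pair have consecutive indices $k$, which we find by bisection. Let $V$ be the space of vectors constant on each component of $E$, and let $X=V^\perp$. Let $P$ and $Q$ be the orthogonal projections onto $X$ and $V$.

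*Step 1: $\theta$ is nearly affine along $V$.* Define

$$\hat\theta(v)=\theta(u+P(v-u))+g(u)\cdot Q(v-u).$$

We claim that $\theta-\hat\theta$ is $\beta$-Lipschitz on $B(u,2r)$.

Call a customer exceptional if $|f_j-f_i-(u_i-u_j)|\le3r$ for some $i<j$ in different components. Such pairs have no active threshold, so (2) applies. For any other customer, the comparison between two plants in different components is strict and constant on $B(u,2r)$, because $2\sqrt2<3$. Its cheapest plants therefore stay in one component throughout the ball.

Write $m_x(v)=\min_i\{f_i(x)+v_i\}$, and consider the function

$$v\mapsto m_x(v)-m_x(u+P(v-u))-\sigma(u)(x)\cdot Q(v-u).$$

Both $v$ and $u+P(v-u)$ lie in $B(u,2r)$ when $v$ does, so this function vanishes on the ball for nonexceptional $x$. It is 3-Lipschitz for every $x$. Integrating and using (2) proves the claim.

Now put

$$\psi(v)=c^*(v)-\hat\theta(v)+(\gamma+8\beta)\|v-u\|.$$

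When $\|v-u\|=r$, we have $\psi(v)-\psi(u)\ge-\gamma r-\beta r+(\gamma+8\beta)r=7\beta r$. By convexity,

$$\psi(v)\ge\psi(u)+7\beta\|v-u\|\qquad\text{whenever }\|v-u\|\ge r.\tag{7}$$

Thus $\psi$ is coercive and its minimizers lie in $B(u,r)$.

*Step 2: choosing a center.* For $e=(i,j,k)\in E$, let $a_e$ be the gradient of $\ell_e$. The Laplacian $\Lambda=\sum_{e\in E}a_ea_e^{\mathsf T}$ is positive definite on $X$. Let

$$\pi_e=a_e^{\mathsf T}\Lambda^{-1}a_e,$$

with the inverse taken on $X$. By Kirchhoff's theorem [12, Chapter 4], $\pi_e$ is the probability that a uniformly random maximal spanning forest contains $e$. In particular, the edges of any cut that splits a component have total weight at least 1.

For each pair with active thresholds, let $\pi_{ij}$ be their total weight. Let $\ell_{ij}$ be the function $\ell_e$ of one whose value is a median of that pair's active values. Choose $p\in u+X$ minimizing

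$$W(p)=\sum\pi_{ij}\,|\ell_{ij}(p)|.$$

Since $W$ is invariant along $V$, this $p$ minimizes $W$ over $R^n$.

We may choose $p$ so that the pairs with $\ell_{ij}(p)=0$ connect every component of $E$. Indeed, suppose a component $A$ of the graph of these pairs is a proper subset of a component of $E$. Then $W$ is locally affine along the indicator vector $\mathbf 1_A$, hence locally constant. We can move along $\pm\mathbf 1_A$ until another $\ell_{ij}$ vanishes, project onto $u+X$, and repeat.

Across each vanishing pair, the coordinates of $p-u$ differ by $|\ell_{ij}(u)|\le3r$. They also sum to zero on each component. Therefore

$$\|p-u\|\le3(n-1)\sqrt n\,r\le(3n^2-1)r.\tag{8}$$

*Step 3: the new point.* For $w\in X$ define

$$C(w)=\min_{d\in V}\ \{c^*(p+w+d)-g(u)\cdot d+(\gamma+8\beta)\|p+w+d-u\|\}.$$

The minimum is attained by (7). The function $C$ is convex and 2-Lipschitz, and it is known once $g(u)$ has been queried. Moreover

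$$h(w):=C(w)-\theta(p+w)=\min_{d\in V}\psi(p+w+d).$$

By (7) and (8), $h$ has a minimizer of norm at most $3n^2r$.

Apply Lemma 3 to obtain $w$. Let $d$ attain the minimum for this $w$, and set

$$u'=p+w+d,\qquad r'=\kappa\|w\|.$$

We have $\psi(u')=h(w)$ and $\psi(u'+v)\ge h(w+Pv)$ for all $v$. Hence $s_\psi(u',r')\le6\beta$.

Let $D=\|u'-u\|$. By (8), $\|w\|\le\|u'-p\|\le3n^2\max\{D,r\}$, so $r'\le\max\{D,r\}/2$. If $D\ge r$, then (3) gives $\psi(u)\ge\psi(u')-6\beta D$, contradicting (7). Thus $D<r$ and $r'\le r/2$.

The ball $B(u',r')$ lies in the interior of $B(u,2r)$, where $\psi-\phi$ is $(\gamma+9\beta)$-Lipschitz. So $s_\phi(u',r')\le\gamma+15\beta$.

*Step 4: progress.* Suppose $r'>0$. If $e\in E'$, then $|\ell_e(u)|\le3r'+\sqrt2\,r<3r$. Hence $E'\subseteq E$.

The vector $w$ is nonzero and sums to zero on each component of $E$. On some component $I$ its coordinates therefore have range at least $\|w\|/\sqrt n$. Cutting at the largest gap between consecutive values gives a nonempty proper subset $A\subset I$ with

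$$w_i-w_j\ge\|w\|/n^{3/2}>3r'\qquad(i\in A,\ j\in I\setminus A).$$

For the edges and pairs crossing this cut, change the signs of $\ell_e$ and $\ell_{ij}$ where necessary so that they increase along $\mathbf 1_A$. Since $d$ is constant on $I$,

$$\ell_e(u')>\ell_e(p)+3r'.$$

So every cut edge with $\ell_e(p)\ge0$ is absent from $E'$.

The directional derivative of $W$ at $p$ along $\mathbf 1_A$ is nonnegative. Hence the cut pairs with $\ell_{ij}(p)\ge0$ carry at least half the weight of the cut. In each such pair at least half the active edges have $\ell_e(p)\ge0$, and parallel edges have equal weight. Consequently

$$\sum_{e\in E\setminus E'}\pi_e\ge\tfrac14.$$

Suppose $E'$ has the same components as $E$, and let $\Lambda'$ be its Laplacian. On $X$ put $M=\Lambda^{-1/2}(\Lambda-\Lambda')\Lambda^{-1/2}$. Its eigenvalues lie in $[0,1]$ and its trace is at least $1/4$. The matrix-tree theorem, applied to each component, gives

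$$\frac{F(E')}{F(E)}=\frac{\det(\Lambda'|_X)}{\det(\Lambda|_X)}=\det(\mathrm{Id}-M)\le e^{-\operatorname{tr}M}\le e^{-1/4}.\qquad∎$$

Let $\nu\in[0,\infty]$ be the essential supremum of $\max_{i,j}|f_i-f_j|$. The algorithm does not need to know $\nu$.

**THEOREM 1 (EFFECTIVE STRONG DUALITY FOR (P), (D)).** *Let $\mu$ be any probability measure, let the $f_i$ be integrable, and let $c$ be a known proper closed convex function with domain in $Z$. Let $0<\epsilon<1$. In the query model of Section 1, a deterministic algorithm makes*

$$O\big(n^2\log^3(n/\epsilon)\big)\ \text{demand queries}\quad\text{and}\quad O\big(n^3\log^2(n/\epsilon)\big)\ \text{quantile queries},$$

*with absolute constants. It returns prices $u$, a supply $z\in\partial c^*(u)$, and a convex combination $\sigma$ of at most $n$ priority rules $\sigma(u;w)$. Thus $\sigma$ serves every customer from cheapest plants at $u$. With $y=y(\sigma)$, the following hold.*

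(i) $\|y-z\|_1\le\epsilon$.

(ii) *The policy $\sigma$ is an exact optimal solution of* (P) *with $c$ replaced by its translate $c(\,\cdot+z-y)$.*

(iii) *If $\nu<\infty$, then $\|u\|\le(\sqrt n+2)\nu$ and*

$$\big|\,T(\sigma)+c(z)-(\theta(u)-c^*(u))\,\big|\le\epsilon\nu.$$

*If no difference $f_j-f_i$ with $i<j$ has an atom, then $\sigma=\sigma(u)$ almost everywhere and $y=g(u)$.*

PROOF. Start from the pair $(u^0,r_0)$ of Lemma 4, with $\gamma=2\beta$. While $r>0$, apply Lemma 5 and increase $\gamma$ by $15\beta$. By (1), the condition $\gamma+8\beta\le1$ holds in each of the first $\lfloor J\rfloor$ phases.

The number $F(E)$ never increases. To see this, fix edges that join the components of $E'$ into those of $E$ without creating a cycle. Adding these edges maps the maximal forests of $E'$ injectively to those of $E$.

Initially $F(E)\le(n^2N)^n$. Among the phases ending with $r'>0$, at most $n-1$ increase the number of components. By Lemma 5 there are at most $4n\ln(n^2N)$ others. So after at most $J$ phases we reach $r=0$. Since $r$ at least halves in each phase, the final point satisfies

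$$s_\phi(u,0)\le\Gamma:=(15J+2)\beta,\qquad\|u\|\le(\sqrt n+2)r_0\le(\sqrt n+2)\nu.$$

It remains to construct $z$ and $\sigma$. By bisection find the least positive number $b$ among the $|\ell_e(u)|$, taking $b=1$ if there is none. For $\|w\|\le1$, let $z(w)$ maximize $z\cdot w$ over $\partial c^*(u)$, and put

$$q(w)=z(w)-g(u+bw/2).$$

Concavity gives $\theta'(u;w)\ge g(u+bw/2)\cdot w$, where the prime denotes the directional derivative. Hence $q(w)\cdot w\ge\phi'(u;w)\ge-\Gamma$.

Apply Lemma 1 with $\delta=\beta$. By (4),

$$\Big\|\sum_m\alpha_mq^m\Big\|\le\Gamma+\beta.$$

The $q^m$ lie in a subspace of dimension $n-1$. By Carathéodory's theorem we may therefore keep the same average with at most $n$ positive weights. Set

$$z=\sum_m\alpha_mz(w^m)\in\partial c^*(u),\qquad\sigma=\sum_m\alpha_m\sigma(u;w^m).$$

Lemma 2 with $a=0$ gives

$$\|y-z\|\le\Gamma+2\beta=(15J+4)\beta.\tag{9}$$

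Part (i) follows from (1) and (9).

Since $T(\sigma)+u\cdot y=\theta(u)$ and $c(z)+c^*(u)=u\cdot z$, we have

$$T(\sigma)+c(z)=\theta(u)-c^*(u)+u\cdot(z-y).\tag{10}$$

Together with (1), (9) and the bound on $\|u\|$, this proves (iii).

For any policy $\sigma'$ with production vector $y'$,

$$T(\sigma')\ge\theta(u)-u\cdot y',\qquad c(y'+z-y)\ge u\cdot(y'+z-y)-c^*(u).$$

Adding these inequalities and comparing with (10) proves (ii). If the differences have no atoms, ties occur only on a null set, so all priority rules at $u$ agree with $\sigma(u)$ almost everywhere.

There are $O(nL)$ phases, each using $O(nL^2)$ demand queries and $O(n^2L)$ quantile queries. The initial and final steps use no more than one phase does. ∎

Todd's Theorem 3 is the limiting case. Under his hypotheses $\nu<\infty$, the differences have no atoms, and $\theta$ is continuously differentiable with gradient $g$ [18, Lemma 3]. As $\epsilon\to0$, the prices in Theorem 1 stay bounded. By (i), any limit point $u^*$ satisfies $g(u^*)\in\partial c^*(u^*)$, so it solves (D). Truncating as in Lemma 4, at level $\nu$, and subtracting the mean gives a solution with $\sum_iu_i^*=0$ and all $u_i^*\le\nu$. Every solution of (D) satisfies the same inclusion, so (10) with $z=y=g(u^*)$ and weak duality show that $\sigma(u^*)$ solves (P).

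We close with an example showing that the quantile queries cannot be omitted, even under Todd's hypotheses and with randomization. Take $S=[0,1]$, $f_1(x)=x$ and $f_2(x)=1-x$, and let $c$ force $z=(\tfrac12,\tfrac12)$. Divide $S$ into $M$ equal intervals, and let demand be uniform on one of them, chosen uniformly at random. Prices $u$ place the market boundary at $(1+u_2-u_1)/2$. Unless this point is interior to the chosen interval, $g(u)$ is $(1,0)$ or $(0,1)$, and (i) fails for every $\epsilon<1$.

Fix the random choices of an algorithm that makes at most $m$ demand queries and no others. As long as it receives only these two answers, its queries and output range over fewer than $2^{m+1}$ boundary points. It therefore succeeds with probability less than $2^{m+1}/M$. Since $M$ is arbitrary, no number of demand queries depending only on $n$ and $\epsilon$ suffices. We do not know whether the powers of $n$ in Theorem 1 can be lowered.
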